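# Parallel Double Greedy with Ratio Exactly 1/2, Linear Queries and Constant Expected Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The double greedy algorithm maximizes a nonnegative submodular function on $n$ elements to the optimal factor $1/2$. It uses $O(n)$ value queries, but issues them in $n$ successive rounds. Known parallel versions lose part of the approximation factor, use more queries, or need an amount of coordination that depends on the function. The strongest, due to Ene and Nguyen, reaches $1/2-\varepsilon$ in a constant expected number of rounds with $O(n/\varepsilon+n\log n)$ queries. We show that, up to constant factors, no such tradeoff is necessary. Our *replay* algorithm achieves exactly $1/2$ for every nonnegative submodular function, with $O(n)$ queries and $O(1)$ rounds in expectation. A variant also uses only $O(\log n)$ rounds and $O(n\log^2 n)$ queries on every run. The algorithm never estimates an expected marginal gain accurately. Instead, it turns its own sampling noise into a gain that covers the loss this noise causes.

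## 1 Introduction

Maximum cut, maximum directed cut and coverage with costs are all instances of unconstrained submodular maximization. In the serial setting, the double greedy algorithm of Buchbinder et al. [2] achieves half of the optimal value $F^*$ with linearly many queries. Any better constant requires exponentially many queries [3].

Pan et al. [1] asked how much of this survives parallel execution, and gave two answers. Their coordination-free algorithm CF-2g achieves $\frac12F^*-\frac14\sum_iE[\rho_i]$, where $\rho_i$ is the error in a marginal gain caused by stale state. Their concurrency control algorithm CC-2g achieves $\frac12F^*$, but each failed transaction acts as a barrier. Both costs depend on the function and on the message delay.

Later work [4, 5, 6] bounded the number of barriers for all functions, at the price of an $\varepsilon$ in the ratio and a query count that grows polynomially in $1/\varepsilon$. In [6] this growth comes from sampling: the algorithm works with expected marginal gains, and the error in estimating them is subtracted from the guarantee.

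We give an algorithm, RP-2g, whose guarantee has no error term. Our contributions are:

1. We prove that RP-2g achieves $\frac12F^*$ in expectation (Thm. 6.1), with $O(n)$ expected queries and $O(1)$ expected rounds (Thm. 6.2).
2. We obtain bounds that hold on every run. Ratio $1/2-\varepsilon$ takes $O(\log\frac1\varepsilon)$ rounds and $O(n\log^2\frac1\varepsilon)$ queries, and ratio $1/2$ takes $O(\log n)$ rounds and $O(n\log^2n)$ queries (Thm. 6.3).
3. We derive a double greedy inequality whose terms have bounded, unbiased estimators that cost twelve queries each.
4. We show how to cancel the effect of sampling noise using a constant expected number of samples per element.

Sec. 2 states the problem and Sec. 3 the model of parallel execution. Sec. 4 develops the inequality and Sec. 5 the algorithm. Sec. 6 gives the guarantees, and Sec. 7 compares them with earlier ones. The lemmas are proved in the appendices.

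## 2 Submodular Maximization

Let $|V|=n$ and $F:2^V\to\mathbb R_{\ge0}$, and write $F(e\mid X)=F(X\cup e)-F(X\setminus e)$. We assume that $F$ is *submodular*, that is, $F(e\mid X)$ is nonincreasing in $X$. We do not assume $F(\emptyset)=0$. For the analysis, fix a set $O$ with $F(O)=F^*=\max_XF(X)$. Let $o_e=1$ for $e\in O$ and $o_e=-1$ otherwise.

For a vector $x$ of probabilities, $R(x)$ is the random set that contains each $e$ independently with probability $x_e$. The *multilinear extension* $x\mapsto E[F(R(x))]$ is *multi-affine*, meaning affine in each coordinate. Its partial derivative in $x_e$ is $E[F(e\mid R(x))]$. This derivative does not depend on $x_e$ and is nonincreasing in the other coordinates.

**The serial double greedy algorithm.** Ser-2g [2] starts from $A=\emptyset$ and $B=V$ and visits the elements in turn. It either adds $e$ to $A$ or removes $e$ from $B$, with probabilities proportional to $[F(e\mid A)]_+$ and $[-F(e\mid B)]_+$. Its analysis follows the three sets $A$, $B$ and $(O\cup A)\cap B$ until they meet, and charges the loss of the third to the gains of the first two. Our analysis follows seven paths that meet at a fractional point.

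## 3 A Concurrency Pattern: Rounds and Replay

A *round* is a batch of value queries, all chosen before any of them is answered [7]. Processors need a barrier between rounds and no coordination within one. We count queries and rounds, and allow exact arithmetic and uniform random reals.

In RP-2g the shared state is an append-only log of vectors, each with one entry per undecided element. In each round, every such element runs one transaction. The transaction reads the log as it stood at the last barrier, makes queries using private randomness, and writes its own entry of the next vector. No two transactions write to the same place, so none can fail.

The decision for an element should depend on a running statistic of its past expected marginal gains. If we stored an estimate of this statistic, its error would persist through later rounds. Instead, a transaction that needs the statistic *replays* the whole log with fresh samples. Given the log, the resulting errors have mean zero and are independent across elements.

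## 4 Bounded Marginal Gains for Double Greedy

### 4.1 Initialization

We first decide a random fraction of the elements by coin flips. We then decide those whose marginal gain can no longer change sign.

> **Algorithm 1: initialize**
> 1. Let $K=121/156$. Draw $\omega\sim Unif(0,1)$ and set $\rho=\omega^K$.
> 2. Independently label each element *free*, *in* or *out*, with probabilities $\rho$, $\frac{1-\rho}2$, $\frac{1-\rho}2$.
> 3. Let $A_0$ be the elements labeled *in*, and $B_0$ the elements not labeled *out*.
> 4. For each free $e$ in parallel, compute $a_e=F(e\mid A_0)$ and $b_e=-F(e\mid B_0)$.
> 5. Set $A=A_0\cup\{e\text{ free}:b_e\le0\}$, $B=B_0\setminus\{e\text{ free}:a_e\le0<b_e\}$ and $U=B\setminus A$.

Put $s_e=a_e+b_e$ and $d_e=a_e-b_e$. Submodularity gives $s_e\ge0$, and for $e\in U$ we have $a_e,b_e>0$. Let $\widetilde O=(O\cup A)\cap B$.

**Lemma 4.1.** *The output of Alg. 1 satisfies*
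$$2496\Big(F^*+\frac{F(\emptyset)+F(V)}2\Big)\le E\Big[48\big(90F(\widetilde O)+7F(A)+7F(B)\big)-\sum_{e\in U}(456s_e-28o_ed_e)\Big].$$

The proof is in Appendix A. From now on, vectors are indexed by $U$, and
$$f(x)=E[F(A\cup R(x))],\qquad \langle v,w\rangle=\sum_{e\in U}s_ev_ew_e,\qquad \|v\|^2=\langle v,v\rangle .$$

### 4.2 A chain from $A$ to $B$

Let $\mathcal Z=[-0.85,0.85]^U$ and
$$(\ell_1,\ell_2,\ell_3)=(15,5,4),\qquad (h_1,h_2,h_3)=\tfrac1{130}(2117,743,-90).$$
Note that $h_1+h_2=22$. Each $z\in\mathcal Z$ defines six step vectors
$$L_i=\frac{\ell_i\mathbf 1+h_iz}{48},\qquad L_{7-i}=\frac{\ell_i\mathbf 1-h_iz}{48}\qquad(i=1,2,3).$$
Their entries are at least $0.14/48$, and the six vectors sum to $\mathbf 1$. The points $x^j=L_1+\dots+L_j$ therefore form a chain from $x^0=\mathbf 0$ to $x^6=\mathbf 1$. Its middle point $x^3(z)$ is the fractional solution represented by $z$.

Write $c^i(t)=x^{i-1}+tL_i$. The average marginal gain of $e$ along step $i$ is
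$$g_{e,i}(z)=\int_0^1\partial_ef(c^i(t))\,dt .$$
We combine these gains using the weights
$$\mu=(105,115,404,404,115,105),\qquad \nu=\tfrac1{130}(12481,13259,79910,25130,16641,14819),$$
which satisfy $\nu_i+\nu_{7-i}=2\mu_i$. Define
$$G_e(z)=\frac{484d_e+\sum_{i=1}^6\mu_ig_{e,i}}{462s_e},\qquad S_e(z)=\frac{484s_e+\sum_{i=1}^3(\nu_i-\mu_i)(g_{e,i}-g_{e,7-i})}{462s_e}.\tag{1}$$
These are the analogues of the difference and the sum of the two gains in Ser-2g. The *surplus* of $z$ is
$$\Pi(z)=\sum_{e\in U}s_e\Big[z_e\big(G_e(z)+o_eS_e(z)\big)-o_eG_e(z)\Big].$$

**Lemma 4.2.** *For every output of Alg. 1 and every $z\in\mathcal Z$,*
$$48\big(90F(\widetilde O)+7F(A)+7F(B)\big)-\sum_{e\in U}(456s_e-28o_ed_e)\le4992\,f(x^3(z))-462\,\Pi(z).$$

Appendix B gives the proof. Combining the two lemmas yields the inequality we need.

**Corollary 4.3.** *For any random $Z\in\mathcal Z$, which may depend on the output of Alg. 1,*
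$$E[f(x^3(Z))]\ge\frac12F^*+\frac{F(\emptyset)+F(V)}4+\frac{77}{832}E[\Pi(Z)].$$

It therefore suffices to make the expected surplus nonnegative. The constants above were chosen with two aims. First, the same quantity $G_e$ multiplies both $z_e$ and $o_e$, so the term of $e$ is nonnegative when $z_e=G_e/S_e$, whatever $o_e$ is. Second, the known number $s_e$ carries enough weight to keep $S_e$ away from zero, even in a single sample.

> **Algorithm 2: sample$(e,z)$**
> 1. Draw $t$ and $(\theta_{e'})_{e'\in U}$ independently from $Unif(0,1)$.
> 2. For $i=1,\dots,6$, compute $\hat g_i=F\big(e\mid A\cup\{e':\theta_{e'}\le c^i_{e'}(t)\}\big)$.
> 3. Return $(\hat G,\hat S)$, given by Eq. (1) with $\hat g_i$ in place of $g_{e,i}$.

**Lemma 4.4.** *The following hold on $\mathcal Z$.*

*(a) Alg. 2 returns unbiased estimates of $G_e(z)$ and $S_e(z)$, and always $|\hat G|\le15/4$ and $1\le\hat S\le2$.*

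*(b) The functions $G_e$ and $G_e\pm S_e$ are multi-affine, independent of $z_e$, and nonincreasing in every coordinate.*

*(c) $\|G(z)-G(z')\|\le160\|z-z'\|$.*

This lemma is also proved in Appendix B.

## 5 Replay Double Greedy Algorithm

Fix the constants
$$\beta=\tfrac1{4000},\qquad\eta=\tfrac1{160000},\qquad\lambda=1-10^{-8}.$$
For $|u|\le4$, let
$$\varphi(u)=\int_0^u\Big(1-\frac{w^2}{16}\Big)^{18}dw,\qquad y_*=\varphi(4)=\frac{4^{19}}{37\binom{36}{18}}\in(0.818,0.819).$$
Every call to a subroutine uses fresh randomness.

> **Algorithm 3: RP-2g**
> 1. Run Alg. 1.
> 2. Draw $T\ge0$ with $P(T=k)=(1-\lambda)\lambda^k$. Draw independent $J_0,\dots,J_T\ge1$ with $P(J_k=j)=2^{-j}$.
> 3. For $k=0,\dots,T$:
>    - **Propose.** For each $e\in U$ in parallel:
>      - Call replay$(e,k)$ 37 times. For each result $\hat u$, draw a sign in $\{\pm1\}$ with mean $\hat u/4$.
>      - Let $Y_e$ be $y_*$ times the majority of these signs.
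>      - Write $W^k_e=Y_e\pm4\beta\sqrt{1-1/J_k}$, choosing the sign uniformly.
>    - **Respond.** For each $e\in U$ in parallel:
>      - Let $\bar G_e$ be the average of $\hat G$ over $J_k(J_k+1)$ calls to sample$(e,W^k)$.
>      - Write $Z^k_e=W^k_e+\beta\bar G_e$.
> 4. Return $A_{RP}=A\cup R(x^3(Z^T))$.

> **Algorithm 4: replay$(e,k)$**
> 1. Set $\hat u=0$.
> 2. For $j=0,\dots,k-1$:
>    - Let $(\hat G,\hat S)=$ sample$(e,Z^j)$ and $(\hat G',\cdot)=$ sample$(e,W^j)$.
>    - Set $\hat u\leftarrow\lambda^{-1}\big[\hat u+\eta\big(\hat G-(\hat u+\beta\hat G')\hat S\big)\big]$.
> 3. Return $\hat u$.

The queries of Alg. 4 depend only on the log and on private randomness, so they fit in one round. All logged entries have absolute value at most $y_*+8\beta$, so all logged vectors lie in $\mathcal Z$.

For the analysis we let the stages run forever, independently of $T$. Let $\mathcal H_k$ be the history before stage $k$, excluding $T$ and $J_k,J_{k+1},\dots$. With all operations taken coordinatewise, define $u^0=0$ and
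$$\Delta^k=\beta G(W^k),\qquad \lambda u^{k+1}=u^k+\eta\big[G(Z^k)-(u^k+\Delta^k)S(Z^k)\big],\qquad y^k=\varphi(u^k).\tag{2}$$
The vectors $u^k$ and $y^k$ are determined by $\mathcal H_k$. The algorithm never learns them, but its proposals have exactly the right mean.

**Lemma 5.1.** *The result of replay$(e,k)$ lies in $[-4,4]$ and has mean $u^k_e$ given $\mathcal H_k$. Given $\mathcal H_k$ and $J_k$, the coordinates of $W^k$ are independent, and $W^k$ has mean $y^k$.*

Intuitively, $u^k_e$ records how far the past choices for $e$ have deviated from the rule $z_e=G_e/S_e$. Later stages correct this deviation. The next lemma shows that only second-order terms remain.

**Lemma 5.2.** *On every run and for every $e\in U$,*
$$\sum_{k\ge0}\lambda^k\Big[(y^k_e-o_e)G_e(Z^k)+o_e(y^k_e+\Delta^k_e)S_e(Z^k)\Big]\ge-\sum_{k\ge0}\lambda^k\Big[2\eta\,G_e(Z^k)^2+1000(\Delta^k_e)^2\Big].$$

The right-hand side includes sampling noise of constant size. The response step pays for it. That step reacts to the realized proposal, so it gains in proportion to the full second moment of $G(W^k)$, noise included.

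The response also adds noise of its own. The variances are arranged so that this noise raises level $J_k=j$ to at most level $j+1$, which is only half as likely.

**Lemma 5.3.** *Let $N_k=E\|G(W^k)\|^2$. Then*

*(a) $E\sum_{e}s_e(Z^k_e-y^k_e-\Delta^k_e)\big(G_e(Z^k)+o_eS_e(Z^k)\big)\ge0$;*

*(b) $E\langle\Delta^k,G(Z^k)\rangle\ge\frac\beta2N_k$;*

*(c) $E\|G(Z^k)\|^2\le5N_k$.*

Appendices C, D and E prove these three lemmas.

## 6 Analysis of the Algorithm

### 6.1 Approximation of RP-2g

**Theorem 6.1.** *For every nonnegative submodular function $F$, the output of RP-2g satisfies*
$$E[F(A_{RP})]\ge\frac12F^*+\frac{F(\emptyset)+F(V)}4 .$$

*Proof.* By Lemma 5.3(a),
$$E[\Pi(Z^k)]\ge E\sum_es_e\Big[(y^k_e-o_e)G_e(Z^k)+o_e(y^k_e+\Delta^k_e)S_e(Z^k)\Big]+E\langle\Delta^k,G(Z^k)\rangle .$$
Multiply by $\lambda^k$ and sum over $k$. All terms are bounded, so sums and expectations commute. Lemma 5.2, Lemma 5.3(b,c) and the identity $E\|\Delta^k\|^2=\beta^2N_k$ give
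$$E[\Pi(Z^T)]=(1-\lambda)\sum_k\lambda^kE[\Pi(Z^k)]\ge(1-\lambda)\sum_k\lambda^kN_k\Big(\frac\beta2-10\eta-1000\beta^2\Big)=0,$$
because $10\eta=1000\beta^2=\beta/4$. Since $E[F(A_{RP})]=E[f(x^3(Z^T))]$, Cor. 4.3 completes the proof. □

### 6.2 Scalability of RP-2g

**Theorem 6.2.** *RP-2g uses at most $2M+1$ rounds and $472nM^2$ queries, where $M=\sum_{k\le T}J_k$ is geometric with parameter $q=(1-\lambda)/2$. In expectation it therefore uses $O(1)$ rounds and $O(n)$ queries, with constants independent of $F$.*

*Proof.* Alg. 1 takes one round and at most $2n+2\le4n$ queries. Stage $k$ takes at most two rounds and $37\cdot24k+12J_k(J_k+1)$ queries per element. Since $T+1\le M$, these query counts sum to at most $444M^2+24M^2$ per element.

To find the law of $M$, view $J_k$ as the number of fair coin tosses up to the next head. After each head the process stops with probability $1-\lambda$. Each toss is thus the last with probability $q$, and $P(M>m)=(1-q)^m$. □

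With $p\le n$ processors, each makes $O(n/p)$ queries in expectation.

**Example: max graph cut.** For message delay $\tau$, the bound of [1] on the expected number of failed transactions in CC-2g is $2\tau\cdot\#\text{edges}/n$. The corresponding bound on the loss of CF-2g is $\tau\cdot\#\text{edges}/(2n)$. RP-2g has no loss and $O(1)$ expected barriers on every graph. Alg. 2 only needs thresholds for the neighbors of $e$, so the expected total work is $O(n+\#\text{edges})$.

### 6.3 Bounds on every run

**Theorem 6.3.** *There are algorithms with $O(1)$ expected rounds and $O(n)$ expected queries that have the following guarantees.*

*(a) For any $0<\varepsilon\le1/2$: expected value at least $(\frac12-\varepsilon)F^*+\frac14(F(\emptyset)+F(V))$, with $O(\log\frac1\varepsilon)$ rounds and $O(n\log^2\frac1\varepsilon)$ queries on every run.*

*(b) For $n\ge2$: expected value at least $\frac12F^*$, with $O(\log n)$ rounds and $O(n\log^2n)$ queries on every run.*

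*Proof.* (a) Draw $T$ and the $J_k$ first. Return $\emptyset$ if $M>\lceil q^{-1}\ln(1/\varepsilon)\rceil$, and otherwise run RP-2g. The first case has probability at most $\varepsilon$, so it costs at most $\varepsilon F^*$.

(b) Use one round to find an element $v$ maximizing $F(\{v\})$. Run (a) with $\varepsilon=1/(12n)$, in parallel, on the two functions $X\mapsto F(X\cup v)$ and $X\mapsto F(X)$ over $V\setminus v$. Use one more round to return the better solution. The expected value is at least $\max(\alpha_1,\alpha_2)-\varepsilon F^*$, where
$$\alpha_1=\tfrac12F(O\cup v)+\tfrac14F(\{v\}),\qquad\alpha_2=\tfrac12F(O\setminus v)+\tfrac14\big(F(\emptyset)+F(V\setminus v)\big).$$
If $v\in O$, then $\alpha_1=\frac12F^*+\frac14F(\{v\})$. If $v\notin O$, submodularity and nonnegativity give $F(O\cup v)+F(V\setminus v)\ge F^*$, so
$$\tfrac13(\alpha_1+2\alpha_2)\ge\tfrac12F^*+\tfrac1{12}F(\{v\})+\tfrac16F(\emptyset).$$
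Either $O=\emptyset$, or $F^*\le\sum_{e\in O}F(\{e\})\le nF(\{v\})$. In all cases $\max(\alpha_1,\alpha_2)\ge\frac12F^*+\varepsilon F^*$. □

## 7 Evaluation

Our comparison is theoretical, and we report no experiments.

| Algorithm | Expected value at least | Expected rounds or barriers | Expected queries |
|---|---|---|---|
| Ser-2g [2] | $\frac12F^*$ | $n$ | $O(n)$ |
| CF-2g [1] | $\frac12F^*-\frac14\sum_iE[\rho_i]$ | asynchronous | $O(n)$ |
| CC-2g [1] | $\frac12F^*$ | depends on $F$ and $\tau$ | $O(n)$ |
| Chen et al. [4] | $(\frac12-\varepsilon)F^*$ | $\tilde O(1/\varepsilon)$ | $n\cdot\mathrm{poly}(1/\varepsilon)$ |
| Ene and Nguyen [6] | $(\frac12-\varepsilon)F^*$ | at most 14 | $O(n/\varepsilon+n\log n)$ |
| **RP-2g** | $\frac12F^*$ | $O(1)$ | $O(n)$ |

Table 1: Guarantees for unconstrained submodular maximization.

**Queries.** The query bound of [6] holds on every run, and Thm. 6.3(a) improves it asymptotically in that sense too. The reduction in Thm. 6.3(b) also applies to [6], but there it yields ratio $1/2$ with a bound of $O(n^2)$ queries. Any constant ratio above $1/4$ needs $\Omega(n/\log n)$ queries [8, Thm. 4.3].

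**Rounds.** For fixed $m\ge3$, an algorithm with at most $m-2$ rounds and $\exp(o(n))$ queries has ratio at most $\frac12-2^{3-6m}$ [6, Thm. 2]. The constant round bound of Thm. 6.2 therefore cannot hold on every run.

**Limitations.** Our constants are very large. The expected number of rounds is about $2\cdot10^8$, against 14 in [6]. Also, our bounds count oracle calls, and for a general $F$ it takes $O(n)$ time to write down a queried set.

## 8 Related Work

**Similar approach:** The closest work is that of Ene and Nguyen [6]. Three ingredients of our proof appear there:

- a double greedy inequality along straight segments;
- a geometrically distributed output stage, paid for by the quadratic slack in that inequality;
- a Lipschitz bound obtained from row sums of the Hessian, as in Lemma 4.4(c).

Li, Liu and Vondrák [9] used the quadratic slack earlier, and Roughgarden and Wang [10] treated each element as a separate regret problem. Starting from a smaller box appears in [4, 5], and Jiang et al. [11] use in/out/free labels with fixed probabilities. Single-sample gradients of the multilinear extension are standard [12]. The response step is an extragradient step [13], and the majority vote is a simple Bernoulli factory [14].

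To our knowledge, the new parts are the inequality of Sec. 4, the use of replay, and the noise cancellation in Lemma 5.3.

**Similar problem:** Pan et al. [1] introduced parallel double greedy. Their CC-2g reproduces a serial execution, which RP-2g does not. Balkanski and Singer [7] introduced the round model. The first $(1/2-\varepsilon)$-approximations with a number of rounds independent of $n$ are [4, 5].

## 9 Conclusion and Future Work

The approximation ratio and the linear query count of serial double greedy can both be kept with a constant expected number of barriers, for every nonnegative submodular function.

Three questions remain. Can the constants be made practical? Can ratio $1/2$ be achieved with $O(\log n)$ rounds and $O(n)$ queries on every run? Does the same noise cancellation remove sampling losses in constrained problems?

## A Proof of the bound for the initialization

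*Proof of Lemma 4.1.* Let $U_0=B_0\setminus A_0$, $O_0=(O\cup A_0)\cap B_0$ and $\gamma_e=o_eF(e\mid O_0)$.

**An identity.** The density of $\rho$ is $K^{-1}\rho^{1/K-1}$. For any polynomial $\psi$,
$$E[\psi(\rho)+K\rho\psi'(\rho)]=\int_0^1\big(\rho^{1/K}\psi(\rho)\big)'d\rho=\psi(1).\tag{3}$$
Take $\psi_1(\rho)=E[F(O_0)\mid\rho]$ and $\psi_2(\rho)=E[F(A_0)+F(B_0)\mid\rho]$. Given $\rho$, each of $O_0,A_0,B_0$ has a product distribution, with inclusion probabilities $\frac{1+o_e\rho}2$, $\frac{1-\rho}2$, $\frac{1+\rho}2$ respectively. The marginal gains of $e$ do not depend on its own label, and $e$ is free with probability $\rho$. Differentiating the multilinear extension thus gives
$$\rho\psi_1'(\rho)=\tfrac12E\Big[\sum_{e\in U_0}\gamma_e\,\Big|\,\rho\Big],\qquad\rho\psi_2'(\rho)=-\tfrac12E\Big[\sum_{e\in U_0}s_e\,\Big|\,\rho\Big].$$
Applying Eq. (3) to $\psi_1+\psi_2/2$, we get
$$F^*+\frac{F(\emptyset)+F(V)}2=E\Big[F(O_0)+\frac{F(A_0)+F(B_0)}2+\frac K2\sum_{U_0}\gamma_e-\frac K4\sum_{U_0}s_e\Big].\tag{4}$$

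**Three bounds on $\gamma$.** Add the elements of a set $X\subseteq U_0\cap O$ to $A_0$ one at a time. All intermediate sets lie inside $O_0$, so
$$\sum_X\gamma_e\le F(A_0\cup X)-F(A_0).$$
Similarly, removing a set $X\subseteq U_0\setminus O$ from $B_0$ gives $\sum_X\gamma_e\le F(B_0\setminus X)-F(B_0)$. Taking both sets as large as possible,
$$\sum_{U_0}\gamma_e\le2F(O_0)-F(A_0)-F(B_0).\tag{5}$$

On sets between $A_0$ and $B_0$, the elements of $A\setminus A_0$ have nonnegative marginal gains, and those of $B_0\setminus B$ have nonpositive ones. Hence $F(\widetilde O)\ge F(O_0)$, $F(A)\ge F(A_0)$ and $F(B)\ge F(B_0)$. With $X=(A\setminus A_0)\cap O$, it also follows that
$$\sum_{A\setminus A_0}\gamma_e\le\sum_X\gamma_e\le F(A_0\cup X)-F(A_0)\le F(A)-F(A_0).$$
The same argument with $X=(B_0\setminus B)\setminus O$ bounds the sum over $B_0\setminus B$. Together,
$$\sum_{U_0\setminus U}\gamma_e\le F(A)-F(A_0)+F(B)-F(B_0).\tag{6}$$

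Finally, $\gamma_e\le a_e$ for $e\in O$, and $\gamma_e\le b_e$ for $e\notin O$. That is,
$$\gamma_e\le\tfrac12(s_e+o_ed_e).\tag{7}$$

**Combining the bounds.** Let $\kappa=38/52$, so that $\kappa<K<1$. In Eq. (4), split the coefficient $K/2$ into $\kappa/2$ and $(K-\kappa)/2$. Bound the first part by Eq. (5). Bound the second by Eq. (6) on $U_0\setminus U$ and by Eq. (7) on $U$. The right side of Eq. (6) is nonnegative, so we may raise its coefficient to $(1-\kappa)/2$. Drop the terms $-Ks_e/4$ for $e\notin U$. The right side of Eq. (4) is then at most
$$E\Big[(1+\kappa)F(\widetilde O)+\frac{1-\kappa}2\big(F(A)+F(B)\big)-\sum_U\Big(\frac\kappa4s_e-\frac{K-\kappa}4o_ed_e\Big)\Big].$$
Multiplying by $2496=48\cdot52$ gives the lemma. □

## B Proofs of the properties of the chain

*Proof of Lemma 4.2.* For $i\ge j$, let $(i,j)$ denote the point that agrees with $x^i$ on $U\cap O$ and with $x^j$ on $U\setminus O$. The values of $f$ at $(6,0)$, $(0,0)$, $(6,6)$ and $(3,3)$ are $F(\widetilde O)$, $F(A)$, $F(B)$ and $f(x^3)$.

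We bound the decrease of $f$ along a straight move by a sum of charges, one per element. The subscript $e$ is omitted.

| Move | Charge to $e\in O$ | Charge to $e\notin O$ |
|---|---|---|
| $(6,0)\to(i,0)$ | $(L_{i+1}+\dots+L_6)a$ | $0$ |
| $(6,0)\to(6,j)$ | $0$ | $(L_1+\dots+L_j)b$ |
| $(i,i)\to(i-1,i-1)$ | $L_ig_i$ | $L_ig_i$ |
| $(i-1,i-1)\to(i,i)$ | $-L_ig_i$ | $-L_ig_i$ |
| $(i,j)\to(i-1,j+1)$, for $i\ge j+2$ | $L_ig_{j+1}$ | $-L_{j+1}g_i$ |

The first two rows hold because $-b_e\le\partial_ef\le a_e$. The next two are exact. In the last row, the point at time $t$ lies between $c^{j+1}(t)$ and $c^i(1-t)$. Its partial derivatives are therefore at most those at $c^{j+1}(t)$ and at least those at $c^i(1-t)$. Integrating over $t$ gives the stated charges.

Now take the following seven paths to $(3,3)$.

| Weight | Path | Total charge to $e\in O$ |
|---|---|---|
| 2 | $(6,0),(5,1),(4,2),(3,3)$ | $L_6g_1+L_5g_2+L_4g_3$ |
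| 40 | $(6,0),(6,2),(5,3),(4,4),(3,3)$ | $L_6g_3+(L_4+L_5)g_4$ |
| 40 | $(6,0),(4,0),(3,1),(2,2),(3,3)$ | $(L_5+L_6)a+L_4g_1+L_3g_2-L_3g_3$ |
| 4 | $(6,0),(6,4),(5,5),(4,4),(3,3)$ | $(L_5+L_6)g_5+L_4g_4$ |
| 4 | $(6,0),(2,0),(1,1),(2,2),(3,3)$ | $(L_3+\dots+L_6)a+L_2g_1-L_2g_2-L_3g_3$ |
| 7 | $(0,0),(1,1),(2,2),(3,3)$ | $-L_1g_1-L_2g_2-L_3g_3$ |
| 7 | $(6,6),(5,5),(4,4),(3,3)$ | $L_4g_4+L_5g_5+L_6g_6$ |

If $C_e$ is the weighted total charge to $e$, then
$$90F(\widetilde O)+7F(A)+7F(B)-104f(x^3)\le\sum_eC_e.\tag{8}$$
For $e\in O$, the coefficients in $C_e$ are as follows.

| Term | Coefficient | Coefficient times 48 |
|---|---|---|
| $a$ | $44(L_5+L_6)+4(L_3+L_4)$ | $912-968z$ |
| $g_1$ | $2L_6+40L_4+4L_2-7L_1$ | $105-(9h_1-4h_2+40h_3)z$ |
| $g_2$ | $2L_5+40L_3-11L_2$ | $115-(13h_2-40h_3)z$ |
| $g_3$ | $2L_4+40L_6-51L_3$ | $404-(40h_1+53h_3)z$ |
| $g_4$ | $40L_5+51L_4$ | $404-(40h_2+51h_3)z$ |
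| $g_5$ | $4L_6+11L_5$ | $115-(4h_1+11h_2)z$ |
| $g_6$ | $7L_6$ | $105-7h_1z$ |

Substituting the values of $h$ shows that the last entry in the row of $g_i$ is $\mu_i-\nu_iz$.

The reflection $(i,j)\mapsto(6-j,6-i)$ preserves the weighted family of paths. By the table of moves, the charge to $e\notin O$ is therefore obtained by the substitutions $a\mapsto b$, $g_i\mapsto-g_{7-i}$ and $L_i\mapsto L_{7-i}$. The last of these is $z\mapsto-z$. Thus
$$48C_e=\begin{cases}(912-968z)a+\sum_i(\mu_i-\nu_iz)g_i,&e\in O,\\[2pt](912+968z)b-\sum_i(\mu_i+\nu_{7-i}z)g_i,&e\notin O.\end{cases}$$
From Eq. (1) and $\nu_i+\nu_{7-i}=2\mu_i$,
$$462s(G+S)=968a+\sum_i\nu_ig_i,\qquad462s(G-S)=-968b+\sum_i\nu_{7-i}g_i.\tag{9}$$
Since $2a=s+d$ and $2b=s-d$, both cases read
$$48C_e=456s-28od-462s\big[z(G+oS)-oG\big].$$
Multiplying Eq. (8) by 48 and substituting proves the lemma. □

*Proof of Lemma 4.4.* (a) Each $\hat g_i$ has mean $g_{e,i}$, and Eq. (1) is affine in these values. The six sampled sets are nested and lie between $A_0$ and $B_0$, so
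$$a_e\ge\hat g_1\ge\dots\ge\hat g_6\ge-b_e.$$
As $a_e,b_e>0$, we have $|d_e|\le s_e$ and $|\hat g_i|\le s_e$. Hence $|\hat G|\le(484+1248)/462<15/4$.

For $i\le3$, the difference $\hat g_i-\hat g_{7-i}$ lies in $[0,s_e]$. The coefficients $\nu_i-\mu_i$ for $i=1,2$ are negative and sum to $-22$, while $0<\nu_3-\mu_3<211$. So $462\le462\hat S\le695$.

(b) The coordinate $c^i_{e'}(t)$ is an affine function of $z_{e'}$ alone. Its slope $\chi_i(t)$ is the same for all $e'$, and interpolates between consecutive terms of
$$\tfrac1{48}\,(0,\ h_1,\ 22,\ 22+h_3,\ 22,\ h_1,\ 0).$$
So $0\le\chi_i(t)\le22/48$. Each $g_{e,i}$ is therefore multi-affine, independent of $z_e$, and nonincreasing. By Eqs. (1) and (9), each of $G_e$ and $G_e\pm S_e$ is a constant plus a positive combination of the $g_{e,i}$.

(c) Let $H_{ee'}=-\partial_e\partial_{e'}f\ge0$. The matrix
$$Q_{ee'}=-s_e\frac{\partial G_e}{\partial z_{e'}}=\sum_i\frac{\mu_i}{462}\int_0^1\chi_i(t)H_{ee'}(c^i(t))\,dt$$
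is symmetric and nonnegative. We have $\mu_i\le462$, and $\chi_i(t)\le160L_{i,e'}$ because $22/0.14<160$. Hence
$$\sum_{e'}Q_{ee'}\le160\sum_i\int_0^1\sum_{e'}L_{i,e'}H_{ee'}(c^i(t))\,dt=160\big(\partial_ef(\mathbf 0)-\partial_ef(\mathbf 1)\big)\le160s_e.$$
Cauchy–Schwarz in each row, followed by symmetry, gives for any vector $v$
$$\sum_e\frac{(Qv)_e^2}{s_e}\le160\sum_{e,e'}Q_{ee'}v_{e'}^2\le160^2\|v\|^2.$$
So the Jacobian of $G$ has operator norm at most 160 throughout the convex set $\mathcal Z$. □

## C Proof of correctness of replay

*Proof of Lemma 5.1.* Suppose $|\hat u|\le4$ before an update in Alg. 4. By Lemma 4.4(a),
$$\big|(1-\eta\hat S)\hat u+\eta(\hat G-\beta\hat G'\hat S)\big|\le4(1-\eta)+\eta\big(\tfrac{15}4+8\beta\big)\le4-\tfrac\eta8\le4\lambda .$$
So $|\hat u|\le4$ after the update as well.

Given $\mathcal H_k$, the current $\hat u$, the sample $\hat G'$ and the pair $(\hat G,\hat S)$ are independent. The conditional mean of $\hat u$ therefore follows the recursion in Eq. (2). In particular, $|u^k_e|\le4$.

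Given $\mathcal H_k$, the 37 signs drawn for $e$ are thus independent, each with mean $t=u^k_e/4$. The expected majority of 37 such signs vanishes at $t=0$, and its derivative in $t$ is $37\binom{36}{18}4^{-18}(1-t^2)^{18}$. Hence $E[Y_e\mid\mathcal H_k]=\varphi(u^k_e)$. The term added to $Y_e$ has mean zero, and different elements use independent randomness. □

## D Proof of the bound for a single element

**Lemma D.1.** *For $|u|\le4$, we have $u\varphi(u)-|u-\varphi(u)|\ge u^2/200$.*

*Proof.* Since $\varphi$ is odd, assume $u\ge0$. Then $0\le\varphi(u)\le u$, and the left side equals $(1+u)\psi(u)$, where $\psi(u)=\varphi(u)-\frac u{1+u}$.

Bernoulli's inequality gives $\varphi(u)\ge u-3u^3/8$. For $u\le1$, the left side is therefore at least $u^2-\frac38u^3(1+u)\ge u^2/4$. In particular, $\psi(1)\ge1/8$.

On $[0,4)$, the derivative $\psi'$ has the sign of $18\ln(1-u^2/16)+2\ln(1+u)$. This function is concave and vanishes at 0, so $\psi$ first increases and then decreases. Since $\psi(4)=y_*-0.8>0.018$, we have $\psi\ge0.018$ on $[1,4]$. On that interval $1+u\ge5u^2/16$, and $0.018\cdot5/16>1/200$. □

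*Proof of Lemma 5.2.* Fix $e$. Write $u_k,y_k,\Delta_k,G_k,S_k,o$ for $u^k_e,y^k_e,\Delta^k_e,G_e(Z^k),S_e(Z^k),o_e$. Let
$$r_k=G_k-(u_k+\Delta_k)S_k,$$
so that $\lambda u_{k+1}=u_k+\eta r_k$. The $k$th bracket on the left side of the lemma equals
$$-or_k+S_k\big[y_ku_k-o(u_k-y_k)\big]+y_k\Delta_kS_k+y_kr_k.$$

**First term.** The sum $\sum_k\lambda^kr_k=\eta^{-1}\sum_k(\lambda^{k+1}u_{k+1}-\lambda^ku_k)$ is zero, because $u_0=0$ and $|u_k|\le4$.

**Second and third terms.** By Lemma D.1 and $S_k\ge1$, the second term is at least $u_k^2/200$. Since $|y_k|\le|u_k|$ and $S_k\le2$, the third is at least
$$-2|u_k\Delta_k|\ge-u_k^2/800-800\Delta_k^2 .$$

**Fourth term.** Let $\Phi(u)=\int_0^u\varphi$. On $[-4,4]$ we have $\Phi\ge0$, $\Phi''\le1$ and $|\Phi'(u)|\le|u|$. Hence
$$\lambda\Phi(u_{k+1})-(1-\lambda)u_{k+1}^2\le\Phi(\lambda u_{k+1})\le\Phi(u_k)+\eta y_kr_k+\tfrac12\eta^2r_k^2.$$
Multiply by $\lambda^k/\eta$ and sum. The terms in $\Phi$ telescope to zero. Using $r_k^2\le3G_k^2+12u_k^2+12\Delta_k^2$, we obtain
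$$\sum_k\lambda^ky_kr_k\ge-\sum_k\lambda^k\Big[\Big(\frac{1-\lambda}{\eta\lambda}+6\eta\Big)u_k^2+\frac{3\eta}2G_k^2+6\eta\Delta_k^2\Big].$$

Now add the bounds. Since $\frac{1-\lambda}{\eta\lambda}<0.002$, the coefficient of $\lambda^ku_k^2$ is at least $\frac1{200}-\frac1{800}-0.002-6\eta>0$. The coefficients of $\lambda^kG_k^2$ and $\lambda^k\Delta_k^2$ are at least $-2\eta$ and $-1000$ respectively. □

## E Proof of noise cancellation

**Lemma E.1.** *Let $P$ be multi-affine, and let $\xi$ have independent coordinates with means $m_e$ and variances $\sigma_e^2$. Then $E[P(\xi)]=P(m)$. Moreover, $E[P(\xi)^2]$ depends only on the means and variances, and is nondecreasing in each variance.*

*Proof.* Expand $P(\xi)=\sum_Xp_X\prod_{e\in X}(\xi_e-m_e)$, where the coefficients depend only on $P$ and $m$. Distinct products are orthogonal. So $E[P(\xi)]=p_\emptyset=P(m)$ and $E[P(\xi)^2]=\sum_Xp_X^2\prod_{e\in X}\sigma_e^2$. □

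*Proof of Lemma 5.3.* We prove each statement conditionally on $\mathcal H_k$ and omit the index $k$. Let $N$ be the conditional mean of $\|G(W)\|^2$.

Given $J=j$ and $W$, the coordinates of $Z$ are independent. By Lemma 4.4(a), they have means $W_e+\Delta_e$ and variances at most $16\beta^2/(j(j+1))$. Every vector at which we evaluate $G$ or $S$ below has entries of absolute value at most $y_*+12\beta<0.85$, so Lemma 4.4 applies.

**(a)** Let $P=G_e+o_eS_e$. It is multi-affine and does not depend on coordinate $e$, so
$$E\big[(Z_e-y_e-\Delta_e)P(Z)\mid J,W\big]=(W_e-y_e)\,P\big(W+\beta G(W)\big).$$
Fix $J$ and all coordinates of $W$ except $W_e$. By Lemma 4.4(b), raising $W_e$ can only lower the coordinates $e'\ne e$ of $W+\beta G(W)$, and this can only raise $P$. Both factors on the right are thus nondecreasing functions of $W_e$.

Two nondecreasing functions of one random variable have nonnegative covariance. By Lemma 5.1, the first factor has mean zero, so the product has nonnegative mean. Multiply by $s_e$ and sum over $e$.

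**(b)** By Lemma E.1 and Lemma 4.4(c),
$$E[\langle\Delta,G(Z)\rangle\mid J,W]=\langle\Delta,G(W+\Delta)\rangle\ge\langle\Delta,G(W)\rangle-160\|\Delta\|^2=\beta(1-160\beta)\|G(W)\|^2.$$
The claim follows since $160\beta=0.04$.

**(c)** Given $J=j$, let $\zeta$ be independent of $W$, with independent coordinates uniform on $\pm4\beta/\sqrt{j(j+1)}$. Apply Lemma E.1 to each $G_e$, and then Lemma 4.4(c):
$$\begin{aligned}E[\|G(Z)\|^2\mid J,W]&\le E_\zeta\|G(W+\Delta+\zeta)\|^2\\&\le2E_\zeta\|G(W+\zeta)\|^2+2(160\beta)^2\|G(W)\|^2.\end{aligned}\tag{10}$$
Let $N(j)=E[\|G(W)\|^2\mid J=j]$, so that $N=\sum_j2^{-j}N(j)$. The law of $Y$ does not depend on $J$. Given $J=j$, the coordinates of $W+\zeta$ are independent, with means $y_e$ and variances
$$\mathrm{Var}(Y_e)+16\beta^2\Big(1-\frac1j+\frac1{j(j+1)}\Big)=\mathrm{Var}(Y_e)+16\beta^2\Big(1-\frac1{j+1}\Big).$$
These are exactly the means and variances of $W$ given $J=j+1$. By Lemma E.1,
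$$E\|G(W+\zeta)\|^2=\sum_{j\ge1}2^{-j}N(j+1)\le2N.$$
Taking expectations in Eq. (10) gives $E\|G(Z)\|^2\le4N+2(0.04)^2N\le5N$. □
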